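# Gaussian mixture approximations to the nonlinear filter for sensors of arbitrarily high resolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Crisan and Li proved that a Gaussian mixture approximation can match the convergence rate of the classical particle filter. We identify a class of problems in which Gaussian particles do much better. The signal is a smooth, uniformly elliptic diffusion on a $d$-dimensional torus. There may be infinitely many sensors, of infinite total energy, subject to an integrability condition of Dalang type. We modify the algorithm of Crisan and Li by integrating the sensors against each Gaussian measure, and prove error bounds that are uniform in time $t\ge1$ and in the number of sensors. For a point source seen by a line camera with $K$ pixels, $n$ Gaussian particles have error $O(n^{-1/4})$ uniformly in $K$. Filters that evaluate the sensors at $n$ points instead need $n$ of order at least $K$. For $d=1$ and infinite resolution, where the Zakai equation is the stochastic heat equation, we prove a central limit theorem at fixed times. Among the variances $n^{-\varepsilon}$, $0<\varepsilon<2$, with correction steps of length of order $n^{-\varepsilon/2}$, the unique optimal exponent is $\varepsilon=1$.

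## 1 Introduction

In stochastic filtering one observes noisy functions $Y$ of a Markov process $X$, the *signal*, and computes the conditional law $\pi_t$ of $X_t$ given the observations up to time $t$. Since the work of Alspach and Sorenson [1], $\pi_t$ has often been approximated by mixtures
$$\sum_j \bar a_j(t)\,\Gamma_{v_j(t),\omega_j(t)}$$
of Gaussian measures with means $v_j$ and variances $\omega_j$.

Crisan and Li [6, 7] analysed such a scheme with $n$ components and variances of order $n^{-\varepsilon}$, and asked for the best value of the "Gaussianity" parameter $\varepsilon$. Their mean square error is of order $n^{-\min\{2\varepsilon,1\}}$. The classical particle filter, which is the case $\varepsilon=\infty$, already attains the best of these rates. Their result therefore tells us how much Gaussianity is harmless. It leaves open whether Gaussianity is ever *needed*, outside conditionally linear models [5], and what the best variance is then.

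We answer these questions for high-resolution sensors. The basic example is a point source seen by a line camera. Divide the circle into $K$ equal arcs $I_k$, fix $\lambda>0$, and observe
$$dY^k_t=h_k(X_t)\,dt+dW^k_t,\qquad h_k(x)=\lambda\sqrt K\,\mathbf 1_{I_k}(x_1),\qquad k=1,\dots,K. \tag{1.1}$$
The factor $\sqrt K$ corresponds to a source of fixed brightness in a white noise background. Pixel models of this kind are used in track-before-detect [22]. As $K\to\infty$ the filter does not degenerate, and it is related to a directed polymer; see [15, 17] in the physics literature. However, the total energy $\sum_kh_k^2=\lambda^2K$ diverges.

The standard convergence results have constants that depend on this energy, or on bounds for the likelihood. This applies to finite horizon estimates [2, 6, 7], to time-uniform estimates [10, 16], and to kernel estimates of the filter density [8]. The collapse of particle weights under many observations is studied in [3]. The closest algorithmic idea is due to Robinson, Grooms and Kleiber [20], who reduce this collapse by smoothing the observations, at the price of converging to a modified posterior. Branching particles in a random environment are related to stochastic heat equations in [19]. To our knowledge, no rate of convergence to the true filter that is uniform in $K$ has been proved for a particle approximation of (1.1).

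### 1.1 Contribution of the paper

The signal solves $dX_t=f(X_t)dt+\sigma(X_t)dV_t$ on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, with an arbitrary initial law $\pi_0$. We observe $Y^k_t=\int_0^th_k(X_s)ds+W^k_t$ for $k\ge1$. Each $h_k$ is bounded and measurable, and the $W^k$ are independent Brownian motions, independent of $X$.

**Assumption (A).** The coefficients $f$ and $\sigma$ are smooth, and $\sigma\sigma^\top$ is positive definite.

**Assumption (S).** There is a non-increasing function $\kappa:(0,\infty)\to[1,\infty)$ with $\int_0^1\kappa(r)dr<\infty$ such that
$$\Gamma_{x,r}\big((c\cdot h)^2\big)\le\kappa(r)$$
for all $x\in\mathbb T^d$, all $r>0$, and all finitely supported unit vectors $c\in\ell^2$.

The classical theory bounds the trace of the matrix $\Gamma_{x,r}(hh^\top)$. Assumption (S) bounds only its largest eigenvalue, and lets the bound blow up as $r\to0$. The camera (1.1) satisfies (S) with $\kappa(r)=C(1\vee r^{-1/2})$, where $C$ does not depend on $K$. Put
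$$b(\alpha)=\int_0^1\Big(1\wedge\frac\alpha r\Big)\kappa(r)\,dr .$$
This function is concave and increasing, and $b(0+)=0$.

Let $\pi^n$ be the approximation of Section 3. It consists of $n$ Gaussian measures of variance $\alpha\in(0,1]$, with multinomial correction at intervals of length $\delta$.

**Theorem 1.1.** *Assume (A) and (S), and let $1/\delta=\lceil\kappa(\alpha)\rceil$. There is a constant $C$, depending only on $d,f,\sigma,\kappa$, such that for all $n$, $\alpha$ and bounded measurable $\varphi$,*
$$\sup_{t\ge1}\mathbb E|\pi^n_t(\varphi)-\pi_t(\varphi)|\le C\|\varphi\|_\infty\Big(b(\alpha)+\frac{\kappa(\alpha)}n\Big)^{1/2}, \tag{1.2}$$
$$\sup_{t\ge1}\mathbb E\|\pi^n_t-\pi_t\|_{TV}\le C\Big(b(\alpha)+\frac1{n\alpha^{d/2}}+\frac{\kappa(\alpha)}n\int_\alpha^2r^{-d/2}dr\Big)^{1/2}. \tag{1.3}$$

Since $\alpha\kappa(\alpha)\le b(\alpha)$, the choice $\alpha=1/n$ always makes (1.2) of order $b(1/n)^{1/2}\to0$. For the line camera this is $n^{-1/4}$, in every dimension and uniformly in $K$. When $d=1$ the same rate holds in total variation.

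The next theorem gives the exact error at infinite resolution. The propagator $Z_{s,t}$ and the unnormalised filter $\rho_t$ are constructed in Section 2.

**Theorem 1.2.** *Assume (A) with $d=1$. Let $h_k=\lambda\phi_k$, where $(\phi_k)$ is the real trigonometric orthonormal basis, and let $\pi_0$ have a continuous density. Let $\alpha=\alpha_n$ and $\delta=\delta_n$ satisfy*
$$\alpha\to0,\qquad n\sqrt\alpha\to\infty,\qquad\frac{n\alpha}{1+n\alpha}\to w\in[0,1],\qquad\frac{\lambda^2\delta}{2\sqrt{\pi\alpha}}\to\theta\in(0,\infty).$$
*Then, for fixed $t>0$ and Lipschitz $\varphi$,*
$$\frac{\pi^n_t(\varphi)-\pi_t(\varphi)}{\big(\sqrt\alpha+1/(n\sqrt\alpha)\big)^{1/2}}\longrightarrow\Big(w\,\Sigma_1+(1-w)\frac{e^\theta}\theta\,\Sigma_2\Big)^{1/2}N$$
*stably with respect to $\mathcal Y_t$. Here $N$ is a standard normal variable independent of $Y$, and*
$$\Sigma_1=\frac{(2-\sqrt2)\lambda^4}{\sqrt\pi}\int_0^t\!\!\int\frac{\pi_s(x)^2\bar\psi_s(x)^2}{\sigma(x)^2}\,dx\,ds,\qquad\Sigma_2=\frac{\lambda^2}{2\sqrt\pi}\int_0^t\pi_s(\bar\psi_s^2)\,ds,$$
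*where $\bar\psi_s=\frac{\rho_s(\mathbf1)}{\rho_t(\mathbf1)}Z_{s,t}(\varphi-\pi_t(\varphi))$. If $\varphi$ is not constant, then $\Sigma_1,\Sigma_2>0$ almost surely.*

For $\alpha=n^{-\varepsilon}$ with $0<\varepsilon<2$, the error thus has exact order $n^{-\min\{\varepsilon,2-\varepsilon\}/4}$. In this range the unique optimum is $\varepsilon=1$, and the best value of $\theta$ is then $1$.

The term $\Sigma_1$ is the error caused by mollifying the noise. Gerencsér, Hsu and Steele [12] showed for the KPZ equation that this error, once rescaled, is driven by a new independent noise. We claim no novelty for that phenomenon. We give a direct proof of the version needed here, with variable coefficients, jointly with the limit of the particle error.

Finally we compare with point evaluation. An *$n$-point filter* uses a random seed $\zeta$, independent of $(X,Y)$, and a finite partition of $[0,t]$. On each interval of the partition it chooses $n$ measurable paths $v_j$. The choice is a function of $\zeta$ and of the records $s\mapsto\int_0^sh(v_j(r))\cdot dY_r$ up to the start of that interval. The output is any function of $\zeta$ and of the records up to time $t$. This covers the classical particle filter with any branching rule, and the algorithm of [6, 7] with any $\varepsilon$.

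**Theorem 1.3.** *Assume (A) and consider the camera (1.1). Fix $t>0$ and a continuous non-constant function $\varphi$ of $x_1$. There is $c>0$, independent of $K$ and $n$, such that whenever $n\le cK$, the output $F$ of every $n$-point filter satisfies $\mathbb E|F-\pi_t(\varphi)|\ge c$.*

The paper is organised as follows. Section 2 constructs the filter under (S), and Section 3 describes the algorithm. Sections 4 and 5 prove Theorem 1.1, Section 6 proves Theorem 1.2, and Section 7 proves Theorem 1.3. Section 8 concludes. The Appendix proves two lemmas on the propagator.

### 1.2 Notations

- $g_r$ is the density on $\mathbb T^d$ of $N(0,rI)$ modulo $\mathbb Z^d$, and $\Gamma_{x,r}(dy)=g_r(y-x)dy$.
- $h^\alpha=g_\alpha*h$, with $h^0=h$, and $H=\sup_x|h^\alpha(x)|^2$, where $|\cdot|$ is the $\ell^2$ norm. Jensen's inequality gives $H\le\kappa(\alpha)$.
- $\langle\cdot,\cdot\rangle$ is the Lebesgue inner product. Measures are identified with their densities.
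- Kernels act on measures from the right and on functions from the left.
- $\mathcal Y_t$ is the observation filtration.
- Under $\tilde{\mathbb P}$, the $Y^k$ are independent Brownian motions, independent of the randomness used by the algorithm. The norm of $L^p(\tilde{\mathbb P})$ is $\|\cdot\|_p$.
- Constants $C$ may depend on $d,f,\sigma,\kappa$, on a moment order and on a fixed time horizon $T$.

## 2 The Filtering Problem and Key Estimates

We first give two families of sensors that satisfy (S).

**Arrays.** Let $h_k=\lambda\phi_k\circ\Theta$, where the $\phi_k$ are bounded and orthonormal in $L^2(\mathbb T)$, and $\Theta:\mathbb T^d\to\mathbb T$ is smooth without critical points. By the co-area formula, the image of $\Gamma_{x,r}$ under $\Theta$ has density at most $C(1\vee r^{-1/2})$. Hence (S) holds with $\kappa$ of this form, whatever the number of sensors.

**Stationary fields.** Take the sensors $\sqrt{q_k}\cos(2\pi k\cdot x)$ and $\sqrt{q_k}\sin(2\pi k\cdot x)$, $k\in\mathbb Z^d$, where the $q_k\ge0$ are the Fourier coefficients of a non-negative measure. Schur's test allows $\kappa(r)=1\vee\sum_kq_ke^{-2\pi^2r|k|^2}$. This is integrable exactly under Dalang's condition $\sum_kq_k/(1+|k|^2)<\infty$ [9].

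Let $P_t$ be the semigroup of the signal and $p_t$ its density, which is smooth and positive for $t>0$. The parametrix estimates [11, Chapters 1 and 9], summed over $\mathbb Z^d$, give $L\ge2$ such that for $t\le T$,
$$p_t(x,y)+\sqrt t\,\big(|\nabla_xp_t(x,y)|+|\nabla_yp_t(x,y)|\big)\le Cg_{Lt}(y-x). \tag{2.1}$$
When $d=1$ they also give
$$|p_t(x,y)-g_{\sigma(y)^2t}(y-x)|\le C\sqrt t\,g_{Lt}(y-x). \tag{2.2}$$

For $\alpha\in[0,1]$, consider under $\tilde{\mathbb P}$ the mild Zakai equation
$$Z^\alpha_{s,t}(x,y)=p_{t-s}(x,y)+\int_s^t\big\langle h^\alpha,Z^\alpha_{s,r}(x,\cdot)\,p_{t-r}(\cdot,y)\big\rangle\cdot dY_r. \tag{2.3}$$
We write $Z=Z^0$ and $Z_t^\alpha=Z_{0,t}^\alpha$, and let $Z^\alpha_{t,t}$ be the identity. The kernel $Z^\alpha_{s,t}$ depends only on the increments of $Y$ on $[s,t]$, and has the law of $Z^\alpha_{t-s}$.

**Lemma 2.1.** *Let $p\ge2$ and $0<t\le T$. The Picard series of (2.3) converges to a solution. Its $j$-th term lies in the $j$-th Wiener chaos and has $L^p$ norm at most $C2^{-j}g_{Lt}(y-x)$. Moreover:*

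*(a) $\|Z^\alpha_t(x,y)\|_p\le Cg_{Lt}(y-x)$, and $\|Z^\alpha_t(x,y)-p_t(x,y)\|_p\le C\big(\int_0^t\kappa\big)^{1/2}g_{Lt}(y-x)$.*

*(b) If $|z|^2\le t$, then $\|Z_t(x,y+z)-Z_t(x,y)\|_p\le C\big(|z|^2/t+b(|z|^2)\big)^{1/2}g_{2Lt}(y-x)$.*

*(c) $\|Z^\alpha_t(x,y)-Z_t(x,y)\|_p\le Cb(\alpha)^{1/2}g_{2Lt}(y-x)$.*

The proof is in Appendix A.1. Put $\rho^\alpha_t=\pi_0Z^\alpha_t$ and $\rho_t=\pi_0Z_t$.

If $\alpha>0$, or if there are finitely many sensors, then $|h^\alpha|$ is bounded and the classical theory [2] gives
$$Z^\alpha_{s,t}\varphi(x)=\mathsf E\Big[\varphi(X'_t)\exp\Big(\int_s^th^\alpha(X'_r)\cdot dY_r-\frac12\int_s^t|h^\alpha(X'_r)|^2dr\Big)\Big]. \tag{2.4}$$
Here $\mathsf E$ averages over an independent copy $X'$ of the signal with $X'_s=x$. For $\alpha=0$ this formula is meaningless in general, but the Kallianpur–Striebel formula survives.

**Proposition 2.2.** *The kernels $Z$ are non-negative and satisfy $Z_{r,s}Z_{s,t}=Z_{r,t}$. For bounded $\varphi$ and bounded $\mathcal Y_t$-measurable $G$,*
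$$\mathbb E[\varphi(X_t)G]=\tilde{\mathbb E}[\rho_t(\varphi)G]. \tag{2.5}$$
*In particular, $d\mathbb P/d\tilde{\mathbb P}=\rho_t(\mathbf 1)$ on $\mathcal Y_t$, and $\pi_t=\rho_t/\rho_t(\mathbf 1)$.*

*Proof.* Let $Z^{(m)}$ be the propagator for the first $m$ sensors. Conditioning the Picard series term by term gives $Z^{(m)}=\tilde{\mathbb E}[Z\mid Y^1,\dots,Y^m]$. Hence $Z^{(m)}\to Z$ in every $L^p$. Positivity and the flow property follow from (2.4) and pass to the limit. If $G$ depends on finitely many $Y^k$, then (2.5) is the classical formula. A monotone class argument gives the general case. ∎

By Fubini's theorem, (2.5) remains true when $G$ also depends on independent auxiliary randomness.

**Lemma 2.3.** *For $t,q>0$ we have $\sup_{x,y}\tilde{\mathbb E}[Z_t(x,y)^{-q}]\le C$, where $C$ also depends on $t$ and $q$.*

The proof is in Appendix A.2. By Jensen's inequality, the same bound holds for $\mu Z_t(y)$ and $\mu Z_t(\mathbf1)$, for every probability measure $\mu$.

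## 3 Gaussian Mixtures Approximation

Fix $n$, a variance $\alpha\in(0,1]$, and a step $\delta$ with $1/\delta\in\mathbb N$.

**Initialisation**: Draw the means $v_1,\dots,v_n$ independently from $\pi_0$, and give each the weight $1$.

**Recursion**: For $t\in(i\delta,(i+1)\delta]$, the particles evolve by
$$dv_j=f(v_j)\,dt+\sigma(v_j)\,dV^{(j)},\qquad da_j=a_j\,\Gamma_{v_j,\alpha}(h)\cdot dY, \tag{3.1}$$
where the $V^{(j)}$ are independent Brownian motions, independent of $(X,Y)$. With $\bar a_j=a_j/\sum_la_l$, the approximation is
$$\pi^n_t=\sum_{j=1}^n\bar a_j(t)\,\Gamma_{v_j(t),\alpha}.$$

**Correction**: Immediately after time $(i+1)\delta$, draw $n$ new means independently from $\sum_j\bar a_j\delta_{v_j}$, and reset the weights to $1$.

The essential change from [6, 7] is that the weights use $\Gamma_{v_j,\alpha}(h)=h^\alpha(v_j)$ in place of $h(v_j)$. We also keep the variances constant, give the means the full signal noise, and let offspring inherit the mean of their parent.

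Set $\nu_0=\pi_0$ and $\xi_0=1$. For $t\in(i\delta,(i+1)\delta]$, define
$$\nu_t=\frac{\xi_{i\delta}}n\sum_ja_j(t)\delta_{v_j(t)},\qquad\xi_t=\nu_t(\mathbf 1),\qquad\rho^n_t=g_\alpha*\nu_t=\xi_t\pi^n_t.$$
Let $\mathcal G_t$ be generated by $Y$ and the particles up to time $t$, excluding any draw made immediately after $t$. Under $\tilde{\mathbb P}$, $\xi$ is a positive martingale. Given $\mathcal G_{i\delta}$, the process $\nu_{i\delta+\cdot}/\xi_{i\delta}$ is a copy of the system started from $\nu_{i\delta}/\xi_{i\delta}$.

### Discussion on the parameter $\alpha$

The variance plays two opposing roles. Blurring the sensors creates a squared bias of order at most $b(\alpha)$. On the other hand, the second moment of a weight grows at rate at most $H\le\kappa(\alpha)$. About $\kappa(\alpha)$ corrections per unit time therefore suffice, and each costs a variance of order $1/n$. For a fixed bounded sensor $H$ stays bounded as $\alpha\to0$, which is why this second effect does not appear in [6].

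## 4 Step One: Bounded Time Intervals

Put $\Upsilon=e^{\delta H}/(n\delta)$.

**Proposition 4.1.** *Assume $\Upsilon\le1$. The following bounds are uniform in $\pi_0$.*

*(i) Let $t\le T$. Let $\psi$ be a random function of the increments of $Y$ after time $t$, with $\sup_x\|\psi(x)\|_2\le1$. Then*
$$\|(\nu_t-\rho_t)(\psi)\|_2^2\le C(b(\alpha)+\Upsilon).$$

*(ii) For $1\le t\le T$ and $\|\varphi\|_\infty\le1$,*
$$\|(\rho^n_t-\rho_t)(\varphi)\|_2^2\le C(b(\alpha)+\Upsilon),$$
$$\tilde{\mathbb E}\|\rho^n_t-\rho_t\|_{TV}^2\le C\Big(b(\alpha)+\Upsilon\delta\alpha^{-d/2}+\Upsilon\int_\alpha^2r^{-d/2}dr\Big).$$

*Proof.* Let $t_i=i\delta\wedge t$, $\psi^i=Z^\alpha_{t_i,t}\psi$ and $\mathcal H_i=\mathcal G_{t_i}\vee\sigma(Y)$. The function $\psi^i$ is independent of $\mathcal G_{t_i}$. By Lemma 2.1(a), independence and Minkowski's inequality, $\sup_x\|\psi^i(x)\|_2\le C$. Write
$$(\nu_t-\rho^\alpha_t)(\psi)=\sum_i\Delta_i,\qquad\Delta_i=\nu_{t_{i+1}}(\psi^{i+1})-\nu_{t_i}(\psi^i). \tag{4.1}$$
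Given $\mathcal H_i$, the variables $A_{ij}=a_j(t_{i+1})\psi^{i+1}(v_j(t_{i+1}))$, $j\le n$, are independent and identically distributed. By (2.4), their mean is $\nu_{t_i}(\psi^i)/\xi_{t_i}$. The $\Delta_i$ are therefore martingale differences, and
$$\tilde{\mathbb E}\Delta_i^2\le\frac1n\tilde{\mathbb E}[\xi_{t_i}^2A_{i1}^2]\le\Upsilon\delta\;\tilde{\mathbb E}[\xi_{t_i}^2]\,\sup_x\|\psi^{i+1}(x)\|_2^2. \tag{4.2}$$
Here we first integrated out $\psi^{i+1}$, and then used $\tilde{\mathbb E}[a_1(t_{i+1})^2\mid\mathcal G_{t_i}]\le e^{\delta H}$.

Taking $\psi=\mathbf 1$ gives $\tilde{\mathbb E}\xi_{k\delta}^2\le C+C\delta\sum_{i<k}\tilde{\mathbb E}\xi_{i\delta}^2$. By Gronwall's lemma, $\tilde{\mathbb E}\xi_{k\delta}^2\le C$ for $k\delta\le T$. Summing (4.2) now bounds the second moment of (4.1) by $C\Upsilon$. Lemma 2.1(c) gives $\|(\rho^\alpha_t-\rho_t)(\psi)\|_2^2\le Cb(\alpha)$. This proves (i).

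Let $1\le t\le T$. Since $b(a)\ge1\wedge a$, Lemma 2.1(a) and (b) give $\|\rho_t(y+z)-\rho_t(y)\|_2^2\le Cb(|z|^2)$ for all $z$. Average over $z\sim N(0,\alpha I)$ and use the concavity of $b$. Together with Lemma 2.1(c), this yields
$$\sup_y\big(\|g_\alpha*\rho_t(y)-\rho_t(y)\|_2^2+\|g_\alpha*\rho^\alpha_t(y)-\rho_t(y)\|_2^2\big)\le Cb(\alpha). \tag{4.3}$$
The first bound in (ii) follows from (4.3) and from (i) with $\psi=g_\alpha*\varphi$.

For the second bound take $\psi=g_\alpha(\cdot-y)$ in (4.1). Then $\|\psi^{i+1}(x)\|_2\le Cg_{L(t-t_{i+1})+\alpha}(y-x)$. Integrating in $y$ before taking the supremum in (4.2), we obtain
$$\tilde{\mathbb E}\|\rho^n_t-g_\alpha*\rho^\alpha_t\|^2_{L^2}\le C\Upsilon\delta\sum_i(t-t_{i+1}+\alpha)^{-d/2}\le C\Upsilon\Big(\delta\alpha^{-d/2}+\int_\alpha^2r^{-d/2}dr\Big).$$
Combine this with (4.3) and with $\|\cdot\|_{TV}\le\|\cdot\|_{L^2}$. ∎

## 5 Step Two: Uniformity in Time

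Forgetting for stochastic heat equations on a torus can be proved with Hilbert's projective metric [21]. We use instead a contraction in mean, modulo scalar multiples, which needs only pointwise moments of $Z$. Note that $\tilde{\mathbb E}\|\mu Z_t\|_{TV}\le\|\mu\|_{TV}$ for every signed measure $\mu$, with equality when $\mu\ge0$.

**Lemma 5.1.** *There is $c_0\in(0,1/4]$ with the following property. Let $\mu$ be a finite signed measure and $\eta$ a probability measure. Put $c=2c_0\|\mu\|_{TV}$ if $\mu(\mathbf1)\ge0$, and $c=-2c_0\|\mu\|_{TV}$ otherwise. Then*
$$\tilde{\mathbb E}\|(\mu-c\eta)Z_1\|_{TV}\le(1-c_0)\|\mu\|_{TV}.$$

*Proof.* We may assume $\|\mu\|_{TV}=1$ and $\mu_+(\mathbf1)\ge1/2$. For $u>0$ and $v\ge0$ we have $|u-v|\le u-v+v^2/(2u)$. Apply this with $u=\mu_+Z_1(y)$ and $v=c\,\eta Z_1(y)$, for any $c>0$. By Lemmas 2.1(a) and 2.3,
$$\tilde{\mathbb E}\|(\mu-c\eta)Z_1\|_{TV}\le\mu_-(\mathbf1)+\mu_+(\mathbf1)-c+\frac{c^2}2\int\tilde{\mathbb E}\frac{(\eta Z_1(y))^2}{\mu_+Z_1(y)}\,dy\le1-c+Cc^2,$$
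with $C\ge1$. Take $c_0=1/(4C)$. ∎

*Proof of Theorem 1.1.* Our choice of $\delta$ gives $\Upsilon\le2e\kappa(\alpha)/n$ and $\Upsilon\delta\le e/n$. Both claims are trivial if $\Upsilon>1$, so assume $\Upsilon\le1$. Put $\epsilon=(b(\alpha)+\Upsilon)^{1/2}$.

For integers $i\ge0$ let $\eta_i=\nu_iZ_{i,i+1}$. Let $m_i$ be the smallest minimiser of $m\mapsto\|\rho_{i+1}-m\eta_i\|_{TV}$; it is $\mathcal G_{i+1}$-measurable. Set
$$\mathcal E_i=\tilde{\mathbb E}\|\rho_{i+1}-m_i\eta_i\|_{TV}.$$
Then $\mathcal E_0=0$. Comparison with $m=0$ shows that the minimum is at most $\rho_{i+1}(\mathbf1)$. Hence $|m_i|\le2R_i$, where $R_i=\rho_{i+1}(\mathbf1)/\eta_i(\mathbf1)$. By Lemma 2.1(a), Lemma 2.3 and Hölder's inequality,
$$\tilde{\mathbb E}[R_i^2\mid\mathcal G_i]^{1/2}\le C\rho_i(\mathbf1)/\xi_i. \tag{5.1}$$

Apply Lemma 5.1, conditionally on $\mathcal G_{i+1}$, to $\mu=\rho_{i+1}-m_i\eta_i$ and $\eta=\eta_i/\eta_i(\mathbf1)$. It gives $m_i'$ with $|m_i'|\le3R_i$ and
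$$\tilde{\mathbb E}\|\rho_{i+2}-m'_i\eta_iZ_{i+1,i+2}\|_{TV}\le(1-c_0)\mathcal E_i.$$
Using $m_i'$ as a competitor for $m_{i+1}$, we get
$$\mathcal E_{i+1}\le(1-c_0)\mathcal E_i+3\,\tilde{\mathbb E}\big[R_i\,\|(\nu_{i+1}-\eta_i)Z_{i+1,i+2}\|_{TV}\big].$$
Apply Proposition 4.1(i) to the system restarted at time $i$, with $\psi=Z_{i+1,i+2}(\cdot,y)$, and integrate in $y$. Given $\mathcal G_i$, the last total variation norm then has $L^2$ norm at most $C\epsilon\xi_i$. By (5.1) and the Cauchy–Schwarz inequality, the last expectation is at most $C\epsilon\,\tilde{\mathbb E}\rho_i(\mathbf1)=C\epsilon$. Therefore
$$\sup_i\mathcal E_i\le C\epsilon/c_0. \tag{5.2}$$

Now let $t\in[i+1,i+2)$ and $\|\varphi\|_\infty\le1$. We have
$$\rho_t(\mathbf1)\big(\pi^n_t(\varphi)-\pi_t(\varphi)\big)=(m_i\rho^n_t-\rho_t)(\varphi)-\pi^n_t(\varphi)\,(m_i\rho^n_t-\rho_t)(\mathbf1),$$
$$m_i\rho^n_t-\rho_t=(m_i\eta_i-\rho_{i+1})Z_{i+1,t}+m_i(\rho^n_t-\nu_iZ_{i,t}).$$
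The first term of the second line has expected total variation at most $\mathcal E_i$. The second term, tested against $\varphi$ or $\mathbf1$, has expected absolute value at most $C\epsilon$. This follows from (5.1) and from Proposition 4.1(ii), restarted at time $i$.

By (2.5), $\mathbb E|\pi_t^n(\varphi)-\pi_t(\varphi)|=\tilde{\mathbb E}\big[\rho_t(\mathbf1)|\pi_t^n(\varphi)-\pi_t(\varphi)|\big]$, so (5.2) gives (1.2). For (1.3), take the supremum over $\varphi$ before the expectation, and use the second bound of Proposition 4.1(ii). ∎

## 6 Step Three: Limit of the Recalibrated Error

We work under the hypotheses of Theorem 1.2, and constants may now also depend on $\pi_0$ and $\varphi$. Under $\tilde{\mathbb P}$, $Y(ds,du)=\sum_k\phi_k(u)\,dY^k_s\,du$ is a space-time white noise. For every $x$,
$$|h^\alpha(x)|^2=H=\lambda^2g_{2\alpha}(0)\sim\frac{\lambda^2}{2\sqrt{\pi\alpha}}.$$
Hence $\delta H\to\theta$ and $\Upsilon\to0$.

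Put $\psi_s=Z_{s,t}\varphi$. The fields $\rho$ and $\psi$ solve stochastic heat equations with continuous data, forward and backward in time respectively. They are therefore continuous from $[0,t]\times\mathbb T$ into every $L^p(\tilde{\mathbb P})$ [23, Chapter 3]. By Lemma 2.1(c), $\rho^\alpha_s(x)\to\rho_s(x)$ and $Z^\alpha_{s,t}(g_\alpha*\varphi)(x)\to\psi_s(x)$ in $L^p$, uniformly in $(s,x)$.

Split the error as $(\rho^n_t-\rho_t)(\varphi)=S_n+B_n$, where
$$S_n=(\nu_t-\rho^\alpha_t)(g_\alpha*\varphi),\qquad B_n=(g_\alpha*\rho^\alpha_t-\rho_t)(\varphi).$$
The term $B_n$ is a function of $Y$ alone.

**Proposition 6.1.** *In probability, the conditional law of $\sqrt{n\delta}\,S_n$ given $Y$ converges to the centred normal law with variance*
$$V_2=\int_0^t\big[e^\theta\rho_s(\mathbf1)\rho_s(\psi_s^2)-\rho_s(\psi_s)^2\big]ds.$$

*Proof.* Use (4.1) with $\psi=g_\alpha*\varphi$. Let $\hat Z$ be the propagator for the sensors $2h^\alpha$, to which Lemma 2.1 also applies. On a full step, $a_j^2$ equals $e^{\delta H}$ times the weight for these sensors. With $\chi^i=\hat Z_{t_i,t_{i+1}}\big((\psi^{i+1})^2\big)$, formula (2.4) gives
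$$n\,\tilde{\mathbb E}[\Delta_i^2\mid\mathcal H_i]=e^{\delta H}\nu_{t_i}(\mathbf1)\nu_{t_i}(\chi^i)-\nu_{t_i}(\psi^i)^2.$$
By Proposition 4.1(i), each $\nu_{t_i}$ on the right may be replaced by $\rho_{t_i}$, with an $L^1$ error that is $o(1)$ uniformly in $i$. By the second bound of Lemma 2.1(a) and the continuity of $\psi$, we have $\chi^i(x)-\psi_{t_i}(x)^2\to0$ in $L^2$, uniformly in $i$ and $x$. Now multiply by $\delta$ and sum. An incomplete last step contributes $O(\delta)$, so the Riemann sums give
$$n\delta\sum_i\tilde{\mathbb E}[\Delta_i^2\mid\mathcal H_i]\to V_2\quad\text{in }L^1.$$

The fourth moment bound for averages of independent variables gives
$$(n\delta)^2\sum_i\tilde{\mathbb E}[\Delta_i^4\mid\mathcal H_i]\le C\delta^2\max_i\xi_{t_i}^4\sum_i\tilde{\mathbb E}[A_{i1}^4\mid\mathcal H_i].$$
The maximum is bounded in probability, because $\xi$ is a positive martingale of mean one. Also $\tilde{\mathbb E}A_{i1}^4\le Ce^{6\delta H}$. Hence the right-hand side tends to zero in probability.

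Every subsequence has a further subsequence along which both limits hold in conditional probability, for almost every $Y$. Given $Y$, the number $V_2$ is constant. The martingale central limit theorem under the conditional Lyapunov condition [13, Corollary 3.1] completes the proof. ∎

We turn to $B_n$. Let $\mathbb H$ be the space of predictable fields with $\|F\|_{\mathbb H}^2=\tilde{\mathbb E}\int_0^t\|F_s\|_{L^2}^2ds<\infty$, and define
$$(\mathcal KF)_s(y)=\lambda\int_0^s\!\!\int p_{s-r}(u,y)F_r(u)\,Y(dr,du).$$
We have $\tilde{\mathbb E}\|(\mathcal KF)_s\|_{L^2}^2\le C\int_0^s(s-r)^{-1/2}\,\tilde{\mathbb E}\|F_r\|_{L^2}^2dr$. Hence $1-\mathcal K$ has a bounded inverse on $\mathbb H$. Define a bounded map $\mathcal T:\mathbb H\to L^2(\tilde{\mathbb P})$ by
$$\mathcal TF=\lambda\int_0^t\!\!\int P_{t-s}\varphi(u)\,\big((1-\mathcal K)^{-1}F\big)_s(u)\,Y(ds,du).$$

**Lemma 6.2.** *Let $\tau=\sqrt\alpha$. Then $\alpha^{-1/4}B_n-\mathcal TF^\alpha\to0$ in $L^2$, where*
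$$F^\alpha_s(y)=\mathbf1_{s>\tau}\,\rho_{s-\tau}(y)\,\gamma_s(y).$$
*Here $\gamma_s(y)$ is a centred Gaussian variable that depends only on the noise in $[s-\tau,s]$. Its variance does not depend on $s$, is uniformly bounded, and converges to $\varsigma(y)=(2-\sqrt2)\lambda^2/(\sqrt\pi\,\sigma(y)^2)$.*

*Proof.* Put $D_s=g_\alpha*\rho^\alpha_s-\rho_s$. Equation (2.3) gives $D=\mathcal KD+I+J$, where $I_s=g_\alpha*(\pi_0P_s)-\pi_0P_s$ and
$$J_s(y)=\lambda\int_0^s\!\!\int\Big(\int\rho^\alpha_r(x)\,k_{s-r}(x,u,y)\,dx\Big)Y(dr,du),$$
$$k_r(x,u,y)=g_\alpha(x-u)\big[(g_\alpha*p_r(x,\cdot))(y)-p_r(u,y)\big].$$
By (2.1), $|I_s|^2\le C(1\wedge\alpha/s)$, and
$$\Big|\int k_r(x,u,y)\varphi(y)\,dy\Big|\le Cg_\alpha(x-u)\Big(\sqrt\alpha+1\wedge\frac{|x-u|}{\sqrt r}\Big).$$
Thus $\|I\|_{\mathbb H}^2$, $I_t(\varphi)^2$ and $\|J_t(\varphi)\|_2^2$ are all $O(\alpha\log(1/\alpha))$. It follows that $B_n=D_t(\varphi)=\mathcal TJ+o(\alpha^{1/4})$ in $L^2$.

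Let $z,z'$ be independent $N(0,\alpha)$ variables. Minkowski's inequality and (2.1) give
$$\int\Big(\int|k_r(x,u,y)|\,dx\Big)^2du\le\mathsf E\|p_r(\cdot+z,y+z')-p_r(\cdot,y)\|^2_{L^2}\le C\min\{r^{-1/2},\alpha r^{-3/2}\}. \tag{6.1}$$
The integral of the right-hand side over $r>0$ is $O(\sqrt\alpha)$, and its integral over $r>\tau$ is $o(\sqrt\alpha)$. Up to $o(\alpha^{1/4})$ in $\mathbb H$, we may therefore discard the times $s\le\tau$ and restrict the integral in $J_s$ to $[s-\tau,s]$.

Next replace $\rho^\alpha_r(x)$ by $\rho_{s-\tau}(y)$. Where $|x-y|\le\alpha^{1/8}$, their difference is uniformly $o(1)$ in $L^2$, so by (6.1) the cost is $o(\alpha^{1/4})$. The region $|x-y|>\alpha^{1/8}$ contributes less than any power of $\alpha$, since all the Gaussian bounds involved have variance $O(\tau)$. We conclude that $\alpha^{-1/4}J-F^\alpha\to0$ in $\mathbb H$, with
$$\gamma_s(y)=\lambda\alpha^{-1/4}\int_{s-\tau}^s\!\int\Big(\int k_{s-r}(x,u,y)\,dx\Big)Y(dr,du).$$

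To compute the variance, rescale time by $\alpha$ and space by $\sqrt\alpha$. Estimate (2.2) identifies the limit at each rescaled time, and (6.1) provides domination. Let $G_v$ be the $N(0,v)$ density on $\mathbb R$, and put $a=\sigma(y)^2$. The variance converges to
$$\lambda^2\int_0^\infty\|G_{ar+2}-G_{ar}\|_{L^2(\mathbb R)}^2\,dr=\frac{\lambda^2}{2\pi a}\int_{\mathbb R}\frac{(1-e^{-k^2})^2}{k^2}\,dk=\varsigma(y).\qquad∎$$

**Proposition 6.3.** *Under $\tilde{\mathbb P}$, $\alpha^{-1/4}B_n$ converges stably to $V_1^{1/2}N$, where*
$$V_1=\lambda^2\int_0^t\!\!\int\varsigma(x)\,\rho_s(x)^2\psi_s(x)^2\,dx\,ds.$$

*Proof.* Divide $[0,t]\times\mathbb T$ into $m^2$ equal rectangles $Q$. Let $s_Q$ be the final time of $Q$, and $\mu_Q$ the uniform law on its arc. For $F\in\mathbb H$, put
$$N_Q=\lambda\iint_QF\,dY,\qquad\mathcal T_mF=\sum_QN_Q\,\mu_Q(\psi_{s_Q}).$$

We first show that $\mathcal T_m\to\mathcal T$ in operator norm. Let $(\mathcal K_mF)_s=\sum_{s_Q<s}N_Q\,\mu_QP_{s-s_Q}$. By Itô's isometry,
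$$\|\mathcal K-\mathcal K_m\|^2\le\lambda^2\sup_Q\sup_{(r,u)\in Q}\int_r^t\big\|p_{s-r}(u,\cdot)-\mathbf1_{s_Q<s}\,\mu_QP_{s-s_Q}\big\|_{L^2}^2ds.$$
For any $\eta>0$, the times $s\le r+\eta$ contribute at most $C\sqrt\eta$. The remaining times contribute $o(1)$, by uniform continuity of $p$. So $\mathcal K_m\to\mathcal K$.

By (2.3), $U^m_s=\sum_{s_Q<s}N_Q\,\mu_QZ_{s_Q,s}$ equals $\big((1-\mathcal K)^{-1}\mathcal K_mF\big)_s$, and
$$\mathcal T_mF=\sum_QN_Q\,\mu_Q(P_{t-s_Q}\varphi)+\lambda\iint P_{t-s}\varphi\;U^m_s\,dY.$$
On the other hand, $\mathcal TF=\lambda\iint P_{t-s}\varphi\,\big(F+(1-\mathcal K)^{-1}\mathcal KF\big)\,dY$. Since $P_{t-s}\varphi(u)$ is uniformly continuous, $\mathcal T_m\to\mathcal T$.

Now fix $m$ and take $F=F^\alpha$, which is bounded in $\mathbb H$. For $s>\tau$, consider
$$F^\alpha_s(y)\qquad\text{and}\qquad F^\alpha_s(y)^2-\rho_{s-\tau}(y)^2\,\tilde{\mathbb E}\gamma_s(y)^2.$$
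Both are $\mathcal Y_s$-measurable, bounded in $L^2$, and centred given $\mathcal Y_{s-\tau}$. Their space-time integrals against a bounded deterministic function therefore have variance $O(\tau)$.

Hence the mutually orthogonal martingales $M^Q_s=\lambda\int_0^s\!\int\mathbf1_QF^\alpha\,dY$ satisfy, in probability,
$$\langle M^Q\rangle_s\to\lambda^2\int_0^s\!\!\int\mathbf1_Q\,\varsigma\rho^2,\qquad\langle M^Q,Y^k\rangle_s\to0.$$
By martingale representation and density, the second limit also holds with $Y^k$ replaced by any square integrable martingale of $(\mathcal Y_s)$.

Jacod's theorem [14, Theorem 2.1] states that continuous martingales with these two properties converge stably to a conditionally centred Gaussian process, whose covariance is the limiting bracket. So $\mathcal T_mF^\alpha$ converges stably to a conditionally centred normal variable with variance
$$\sum_Q\mu_Q(\psi_{s_Q})^2\,\lambda^2\iint_Q\varsigma\rho^2.$$
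As $m\to\infty$ this tends to $V_1$ in $L^1$. The convergence $\mathcal T_m\to\mathcal T$ and Lemma 6.2 complete the proof. ∎

*Proof of Theorem 1.2.* Let $r_n^2=\sqrt\alpha+1/(n\sqrt\alpha)$. Then $\sqrt\alpha/r_n^2\to w$ and $1/(n\delta r_n^2)\to(1-w)\lambda^2/(2\sqrt\pi\theta)$. Let $G$ be integrable and $\mathcal Y_t$-measurable. Condition on $Y$, apply Proposition 6.1, and then apply Proposition 6.3. This gives
$$\tilde{\mathbb E}\big[Ge^{\mathrm iu(B_n+S_n)/r_n}\big]\to\tilde{\mathbb E}\Big[G\exp\Big(-\frac{u^2}2\Big(wV_1+\frac{(1-w)\lambda^2}{2\sqrt\pi\theta}V_2\Big)\Big)\Big].$$
Since $G$ may contain the factor $\rho_t(\mathbf1)$, the stable convergence also holds under $\mathbb P$. The variance is a quadratic form in $\varphi$, so the convergence holds jointly for the test functions $\varphi$ and $\mathbf1$. Now
$$\pi^n_t(\varphi)-\pi_t(\varphi)=\frac{(\rho^n_t-\rho_t)\big(\varphi-\pi_t(\varphi)\big)}{\xi_t},\qquad\xi_t\to\rho_t(\mathbf1).$$
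For the centred test function, $\rho_s(\psi_s)=\rho_t(\varphi-\pi_t(\varphi))=0$. This gives the stated variance.

Finally, $\pi_t$ has an almost everywhere positive density, by Lemma 2.3. If $\varphi$ is not constant, the time integrands of $\Sigma_1$ and $\Sigma_2$ are therefore almost surely positive at $s=t$. Their averages over $[t-\eta,t]$ converge in probability to these values as $\eta\to0$. Hence $\Sigma_1,\Sigma_2>0$ almost surely. ∎

**Remark 6.4.** Suppose that the sensors see only the first coordinate, and that this coordinate is an autonomous diffusion. The first marginal of the algorithm is then the one-dimensional algorithm. So the rate $n^{-1/4}$ obtained from (1.2) for arrays is attained in every dimension.

## 7 Comparison with Dirac Particles

*Proof of Theorem 1.3.* We may assume $\|\varphi\|_\infty\le1$ and, by truncation, $|F|\le1$. Let $O_s$ be the set of pixels occupied by the paths at time $s$. It is predictable and has at most $n$ elements. With an additional independent Brownian motion $W'$, define
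$$B^k=\int\mathbf1_{k\in O_s}\,dY^k_s+\int\mathbf1_{k\notin O_s}\,dW'^k_s.$$
Under $\tilde{\mathbb P}$, $B$ is a Brownian motion, and the records equal $\int h(v_j)\cdot dB$. By induction over the partition, $F$ is a function of $(\zeta,B)$. By martingale representation, $F$ is orthogonal to every square integrable stochastic integral of the form $\int\mathbf1_{k\notin O_s}\Phi_s\,dY^k_s$.

Let $\bar\varphi=\varphi-\mathbb E\varphi(X_t)$. By (2.5) and (2.3),
$$\operatorname{Cov}(\varphi(X_t),F)=\tilde{\mathbb E}[F\rho_t(\bar\varphi)]=\tilde{\mathbb E}\Big[F\sum_k\int_0^t\mathbf1_{k\in O_s}\,\rho_s(h_kP_{t-s}\bar\varphi)\,dY^k_s\Big].$$
Let $q_s$ be the density of the first marginal of $\rho_s$. Lemma 2.1(a) gives $\tilde{\mathbb E}\int q_s^4\le Cs^{-3/2}$. By Itô's isometry and the Cauchy–Schwarz inequality,
$$\operatorname{Cov}(\varphi(X_t),F)^2\le4\lambda^2\int_0^t\tilde{\mathbb E}\sum_{k\in O_s}\int_{I_k}q_s^2\;ds\le C\sqrt{\frac nK}\int_0^ts^{-3/4}ds.$$
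Since $\operatorname{Var}\pi_t(\varphi)=\operatorname{Cov}(\varphi(X_t),\pi_t(\varphi))$, we obtain
$$2\,\mathbb E|F-\pi_t(\varphi)|\ge\operatorname{Var}\pi_t(\varphi)-C(n/K)^{1/4}. \tag{7.1}$$

It remains to bound the variance from below for large $K$. Choose $\tau\in(0,t)$ such that $\int_{t-\tau}^t\operatorname{Cov}(\varphi(X_t),\varphi(X_s))\,ds>0$, and put
$$G=\sum_k\langle\varphi,\sqrt K\mathbf1_{I_k}\rangle\,(Y^k_t-Y^k_{t-\tau}).$$
Then $G$ equals $\lambda\int_{t-\tau}^t\varphi_K(X_s)ds$ plus an independent noise of variance at most $\tau$. Here $\varphi_K$ is the pixel average of $\varphi$, which converges uniformly to $\varphi$. So $\operatorname{Cov}(\pi_t(\varphi),G)=\operatorname{Cov}(\varphi(X_t),G)$ has a positive limit, while $\operatorname{Var}G$ is bounded. Thus $\liminf_K\operatorname{Var}\pi_t(\varphi)>0$.

The condition $n\le cK$ forces $K\ge1/c$, so (7.1) proves the theorem for small $c$. ∎

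## 8 Conclusions

For elliptic signals on a torus observed under Assumption (S), a fixed number of Gaussian particles gives a fixed accuracy at all times $t\ge1$, however many sensors there are. For the line camera, filters based on point evaluation cannot do this. At infinite resolution in dimension one, the Gaussianity parameter has a strict optimum within the range covered by Theorem 1.2, namely $\varepsilon=1$.

This optimality is relative to the algorithm of Section 3. We do not claim that $n^{-1/4}$ is optimal among all numerical methods. As in [6], the particle equations are not discretised in time. A full two-dimensional camera with white background noise has $\kappa(r)$ of order $1/r$ at infinite resolution, so it just fails (S) and remains open.

## A Appendix

### A.1 Proof of Lemma 2.1

We use moment bounds with Gaussian weights, in the spirit of [4]. Assumption (S) enters through the following inequality. Let $\Phi$ be a random function with $\|\Phi(u)\|_p\le M(u)$, where $M=g_\tau*\mu$ for a finite non-negative measure $\mu$. Then
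$$\big\|\,|\langle h^\alpha,\Phi\rangle|\,\big\|_p\le\kappa(\tau)^{1/2}\mu(\mathbf1)\qquad\text{for all }\alpha\ge0. \tag{A.1}$$
Indeed, for a finitely supported unit vector $c$,
$$\langle c\cdot h,\Phi\rangle^2\le\langle(c\cdot h)^2,M\rangle\int\frac{\Phi^2}M\le\kappa(\tau)\,\mu(\mathbf1)\int\frac{\Phi^2}M.$$
The last integral has $L^{p/2}$ norm at most $\mu(\mathbf1)$. This proves (A.1) for $\alpha=0$. For $\alpha>0$, apply that case to $g_\alpha*\Phi$.

Let $\ell\in\{L,2L\}$ and $m=s\wedge(t-s)$. By the Brownian bridge formula, summed over $\mathbb Z^d$,
$$g_{\ell s}(u-x)\,g_{\ell(t-s)}(y-u)=(g_\tau*\mu)(u),\qquad\tau=\frac{\ell s(t-s)}t\ge m,\qquad\mu(\mathbf1)=g_{\ell t}(y-x). \tag{A.2}$$

Fix $x$, and give adapted fields the norm $\sup_{t\le T,y}e^{-\beta t}\|F_t(y)\|_p/g_{\ell t}(y-x)$. Let $\mathcal K^\alpha$ be the integral operator in (2.3). By the Burkholder–Davis–Gundy inequality, (2.1), (A.1) and (A.2),
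$$\|\mathcal K^\alpha\|^2\le C\sup_{t\le T}\int_0^t\kappa(m)e^{-2\beta(t-s)}ds\le2C\int_0^T\kappa(r)e^{-2\beta r}dr.$$
This is at most $1/4$ for large $\beta$. The claims about the Picard series and the first bound in (a) follow. Inserting that bound in (2.3) gives the second.

For $|z|^2\le r$ we have $g_{Lr}(\cdot+z)\le Cg_{2Lr}$. By (2.1), a shift by $z$ of either argument then changes $p_r$ by at most $C|z|r^{-1/2}g_{2Lr}$.

To prove (b), take the difference of (2.3) at $y+z$ and at $y$. Use the shift estimate for the first term, and for the integrand when $t-s\ge|z|^2$. When $t-s<|z|^2$, bound the two kernels separately. The squared $L^p$ norm of the stochastic integral is then at most
$$Cg_{2Lt}(y-x)^2\int_0^t\Big(1\wedge\frac{|z|^2}m\Big)\kappa(m)\,ds\le Cb(|z|^2)\,g_{2Lt}(y-x)^2.$$

To prove (c), put $\Phi_s(u)=Z_s(x,u)p_{t-s}(u,y)$. Then
$$\big((1-\mathcal K^\alpha)(Z^\alpha-Z)\big)_t(y)=\int_0^t\mathsf E\,\langle h,\Phi_s(\cdot+z)-\Phi_s\rangle\cdot dY_s,\qquad z\sim N(0,\alpha I).$$
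If $|z|^2\le m$, use (a), (b) and the shift estimate, followed by (A.1) and (A.2). If $|z|^2>m$, apply (A.1) to the two terms separately. In both cases
$$\big\|\,|\langle h,\Phi_s(\cdot+z)-\Phi_s\rangle|\,\big\|_p^2\le C\kappa(m)\Big(1\wedge\frac{|z|^2}m+b(|z|^2)\Big)g_{2Lt}(y-x)^2.$$
Average over $z$, using concavity, and integrate in $s$. The result is at most $Cb(\alpha)g_{2Lt}(y-x)^2$. Inverting $1-\mathcal K^\alpha$ with $\ell=2L$ gives (c). ∎

### A.2 Proof of Lemma 2.3

We adapt the concentration argument of Moreno Flores [18], which goes back to Talagrand. Let $\phi$ be a bounded probability density and $F=Z_t\phi(x)$. Choose an orthonormal basis $(\gamma_i)$ of the first chaos in which each element involves a single $Y^k$. Let $F_l$ be the conditional expectation of $F$ given $\gamma=(\gamma_1,\dots,\gamma_l)$.

By (2.4) for finitely many sensors,
$$F_l(\gamma)=\mathsf E\big[\phi(X'_t)\exp\big(c(X')\cdot\gamma-\tfrac12|c(X')|^2\big)\big]$$
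for a bounded vector $c(X')$. Hence $F_l$ is smooth and log-convex. Its mean is at least $c_1=\min p_t>0$. The chaos bounds of Lemma 2.1 give
$$\tilde{\mathbb E}\big[F_l^2+|\nabla F_l|^2\big]\le C\sum_j(1+j)4^{-j}\le C.$$
By the Paley–Zygmund and Chebyshev inequalities, there are constants $c_2,C_2>0$ such that $A=\{F_l\ge c_1/2,\ |\nabla F_l|\le C_2\}$ has Gaussian measure at least $c_2$. These constants do not depend on $l$, $x$ or $\phi$. By convexity of $\log F_l$,
$$\log F_l(\gamma)\ge\log(c_1/2)-(2C_2/c_1)\operatorname{dist}(\gamma,A).$$
Gaussian concentration gives $\tilde{\mathbb P}(\operatorname{dist}(\gamma,A)>C+u)\le e^{-u^2/2}$, with $C$ depending only on $c_2$. Therefore $\tilde{\mathbb E}F_l^{-q}\le C$.

Let $l\to\infty$, and then let $\phi$ concentrate at $y$, using Lemma 2.1(b). Fatou's lemma along almost surely convergent subsequences gives the result. ∎
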